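\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\n}{\mathcal{N}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dkl}{D_{\rm KL}}
\newcommand{\dchi}{D_{\chi^2}}

\title{Importance Sampling with Dependent Particles:\\
the Sharp Asymptotic Sample Size for Gaussian Shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The information barrier of Sanz-Alonso bounds the sample size of importance
sampling from below, however the particles are generated. We determine how far
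a bound of this generality can be raised for a Gaussian shift in an unknown
direction. The proposal is $\n(0,I_d)$ and the target is $\n(m,I_d)$, where
$m\sim\n(0,sI_d/d)$ and $s>0$ is fixed. Each particle has the proposal as its
law. The particles may depend on one another in any way, but not on $m$. Suppose
that $d\to\infty$ and $d^k\ll\epsilon^{-2}\ll d^{k+1}$ for an integer $k\ge0$.
We prove that the least sample size at which the weights can sum to within
$\epsilon$ of one, with probability $p$, is asymptotic to
\[
z_p^2\,\epsilon^{-2}\sum_{j\ge 2k+2}s^j/j!,
\]
where $z_p$ is the two-sided normal quantile. Independent sampling corresponds
to the sum over $j\ge1$, which is the limiting $\chi^2$ divergence. Thus each
further power of the dimension removes exactly two terms of that series. The
lower bound holds in probability, and rests on finding an independent Gaussian
component in the error of any competitive configuration. A construction from
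error-correcting codes attains it.
\end{abstract}

\noindent\emph{Keywords:} $\chi^2$ divergence; Dependent Sampling; Importance
Sampling; Sample Size; Wiener Chaos.

\section{Introduction}

Consider a \emph{target} probability measure $\p$ with density $g$ with respect
to a \emph{proposal} $\Q$. From particles $v^1,\dots,v^N$, importance sampling
builds the approximation
\begin{equation}\label{eq:pi}
\pi^N:=\frac1N\sum_{n=1}^N g(v^n)\,\delta_{v^n}
\end{equation}
of the target. \citet{SA} showed that $\pi^N$ cannot be accurate unless $N$ is
large in terms of an $f$-divergence between $\p$ and $\Q$. For the $\chi^2$
divergence, the result is that the conditions
\begin{equation}\label{eq:criterion}
\pi^N(1)\le 1+\epsilon,\qquad |\pi^N(g)-\p(g)|\le\delta
\end{equation}
force $N\ge(1+\epsilon)^{-2}(1+2\epsilon+\dchi-\delta)$. The proof never uses
independence of the particles. It therefore covers antithetic sampling, moment
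matching, randomized quasi-Monte Carlo and every other way of coupling them. On
the other hand, the bound stays finite as the tolerances tend to zero, and the
scaling of the tolerances with $N$ is left open in that paper. We ask for the
best bound that is valid for all couplings when the tolerances shrink.

We answer the question for the Gaussian shifts that serve as the first example
in \citet{SA}, taking $\Q=\n(0,I_d)$ and $\p=\n(m,I_d)$. If the direction of $m$
is known the problem is one-dimensional, and stratification beats the Monte
Carlo rate. We suppose instead that the particles are placed before $m$ is
revealed, as a forecast ensemble is placed before the data arrive. Precisely,
$m\sim\n(0,sI_d/d)$ is independent of the particles and $s>0$ is fixed, so that
$\dkl\to s/2$ and $\dchi\to e^s-1$ as $d\to\infty$. Put
\[
R_k(y):=e^y-\sum_{j=0}^{2k+1}\frac{y^j}{j!},\qquad k=0,1,2,\dots
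\]
Theorem \ref{thm:size} states that if $d^k\ll\epsilon^{-2}\ll d^{k+1}$, the
least $N$ at which some coupling achieves $|\pi^N(1)-1|\le\epsilon$ with
probability $p\in(0,1)$ satisfies
\begin{equation}\label{eq:main}
N\sim \frac{z_p^2R_k(s)}{\epsilon^2}
\sim\frac{z_p^2}{\epsilon^2}\Bigl\{\dchi-\sum_{j=1}^{2k+1}\frac{(2\dkl)^j}{j!}\Bigr\}.
\end{equation}
It also gives the sharp threshold for \eqref{eq:criterion}, with $\epsilon$
fixed and $\delta$ in the corresponding range. The two divergences have
different roles in \eqref{eq:main}. The $\chi^2$ divergence sets the cost of
independent sampling. The Kullback--Leibler divergence sets the range over which
that cost cannot be avoided: no coupling saves more than a factor of two while
$1\ll\epsilon^{-2}\ll d^{\lfloor s/2\rfloor}$.

Here is an informal account of where $R_k$ comes from. Write
$\rho_{nn'}=s\ip{v^n}{v^{n'}}/d$. Averaged over $m$, the squared error is
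governed by the energy $\sum_{n,n'}\exp(\rho_{nn'})$, less its value for a
continuum of particles. Each power of $\rho_{nn'}$ contributes a non-negative
amount. When $N\ll d^{k+1}$ the continuum correction is negligible from the
power $2k+2$ onwards, and these powers add up to $\sum_{n,n'}R_k(\rho_{nn'})$.
Since $R_k\ge0$ on the whole real line, nothing can cancel the diagonal terms,
each of which is close to $R_k(s)$.

Two steps separate this calculation from \eqref{eq:main}. First, as both
\citet{CD} and \citet{SA} stress, a large mean squared error does not show that
a method fails. A coupling might confine its errors to a rare set of targets.
Theorem \ref{thm:lower} rules this out with no loss in the constant. Second, one
must cancel the first $2k+1$ powers with barely more than $d^k$ particles, keep
the marginals exactly Gaussian, and avoid inflating any higher power. Theorem
\ref{thm:upper} does so.

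We now review related work. For independent particles the sample size has been
studied by \citet{CD}, \citet{Ag} and \citet{SW}, and matching bounds under
$f$-divergence constraints are given by \citet{BS}. The mean-square calculation
above is a simple case of the linear programming method for designs and energies
\citep{DGS,CK,Bo}, which does not bound the probability of an error. For maxima
of Gaussian variables, \citet{Mu} has proved that the regular simplex is
extremal. That comparison is sharp when $N\le d+1$, and is the analogue of our
first range, $k=0$. Our lower bound uses the contraction criterion for Gaussian
limits of \citet{NP}, the characteristic function argument of \citet{NO}, and the
link between contractions and asymptotic independence found by \citet{NR}. Our
construction combines three known ideas: randomized orthogonal arrays remove
low-order variance components \citep{Ow}; BCH codes give small cubature formulas
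\citep{Ku}; and they also give pseudorandom graphs without short odd cycles
\citep{Al,AK}. We know of no earlier determination of the optimal sample size
over all couplings in the ranges considered here.

Section \ref{sec:background} sets up the problem. Section \ref{sec:tools}
analyses the error of a fixed configuration and constructs the codes. Section
\ref{sec:main} contains the main results, Section \ref{sec:examples} evaluates
them, and Section \ref{sec:conclusion} lists what remains open.

Notation: Limits are taken as $d\to\infty$, possibly along a subsequence, and
$a\ll b$ means $a/b\to0$. The standard normal distribution function is $\Phi$,
and $z_p:=\Phi^{-1}\{(1+p)/2\}$. We write $\|\cdot\|$ for the Euclidean norm of a
tensor and $\|\cdot\|_{\rm op}$ for the operator norm of a matrix. Constants $C$
may change from line to line, and do not depend on $d$ or $N$.

\section{Background on Dependent Sampling}\label{sec:background}

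From now on $s>0$ and the integer $k\ge0$ are fixed, and $t:=2k+2$. We write
$m=(s/d)^{1/2}\xi$ with $\xi\sim\n(0,I_d)$, and
\[
g(v)=g_m(v)=\exp\{\ip mv-|m|^2/2\}.
\]
Then $\dkl=|m|^2/2$ and $\dchi=e^{|m|^2}-1$. Moreover $|m|^2\to s$ in
probability, and $E\exp(c|m|^2)\to e^{cs}$ for every fixed $c$. The Lagrange form
of the Taylor remainder gives
\begin{equation}\label{eq:R}
0\le R_k(y)\le y^te^{|y|},\qquad y\in\R.
\end{equation}

A \emph{sampling scheme} of size $N$ is a random vector $(v^1,\dots,v^N)$,
independent of $m$, such that each $v^n$ has law $\Q$. Its joint law is otherwise
arbitrary, and may be tailored to $d$, $s$ and the desired accuracy. Every scheme
makes $\pi^N(\phi)$ unbiased for $\p(\phi)$, given $m$. It is convenient to
measure the error by
\begin{equation}\label{eq:F}
F:=N^{1/2}e^{|m|^2/2}\{\pi^N(1)-1\}.
\end{equation}

We shall expand $F$ in Hermite polynomials of $\xi$. The facts we need can be
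found in \citet[Chapter~2]{NPbook}. There are linear maps $I_j$, from symmetric
tensors of order $j$ on $\R^d$ to polynomials in $\xi$, such that
\[
e^{\ip\xi x-|x|^2/2}=\sum_{j\ge0}I_j(x^{\otimes j})/j!.
\]
Different orders are orthogonal, $E\{I_j(T)I_j(U)\}=j!\ip TU$, and
$\|I_j(T)\|_{L^4}\le3^{j/2}\|I_j(T)\|_{L^2}$. If $H$ and its gradient are square
integrable, then
\begin{equation}\label{eq:ibp}
j\,E\{I_j(T)H\}=E\ip{\nabla I_j(T)}{\nabla H}.
\end{equation}
Let $T\otimes_rU$ be the contraction of $T$ and $U$ over $r$ indices. For
$l,j\ge1$ the product formula gives, with $C_{l,j}$ independent of $d$,
\begin{equation}\label{eq:product}
\operatorname{Var}\ip{\nabla I_l(T)}{\nabla I_j(U)}\le
C_{l,j}\sum_r\|T\otimes_rU\|^2.
\end{equation}
The sum is over $1\le r\le\min(l,j)$, omitting the case $r=l=j$.

\section{Fixed Configurations and Parity Checks}\label{sec:tools}

Until the end of Proposition \ref{prop:gauss} the particles are deterministic,
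and we assume that for a fixed $K$
\begin{equation}\label{eq:A}
N\to\infty,\qquad N\ll d^{k+1},\qquad \max_n|v^n|\le Kd^{1/2}.
\end{equation}
Put $x_n:=(s/d)^{1/2}v^n$, $\rho_{nn'}:=\ip{x_n}{x_{n'}}$ and
$a_n:=e^{|x_n|^2/2}$. Then $|x_n|\le\kappa:=\max(1,Ks^{1/2})$ and $1\le a_n\le C$.
Let $X\sim\n(0,sI_d/d)$ be independent of $\xi$. Since
$e^{|m|^2/2}=E(e^{\ip\xi X}\mid\xi)$, for large $d$ we have
\[
F=\sum_{j\ge0}\frac{I_j(T_j)}{j!},\qquad
\sigma^2:=EF^2=\sum_{j\ge0}\frac{\|T_j\|^2}{j!},
\]
where $T_j:=A_j-B_j$ and
\[
A_j:=N^{-1/2}\sum_na_nx_n^{\otimes j},\qquad
B_j:=N^{1/2}E\bigl(e^{|X|^2/2}X^{\otimes j}\bigr).
\]
The first lemma shows that this expansion decays quickly, whatever the
configuration.

\begin{lemma}\label{lem:decay}
Under \eqref{eq:A}, we have $\|B_2\|^2\le CN/d$ and
$\sum_{j\ge t}9^j\|B_j\|^2/j!\to0$. Moreover
\[
\|A_t\|\le C(1+\sigma),\qquad \sum_{j\ge0}9^j\|T_j\|^2/j!\le C(1+\sigma^2).
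\]
\end{lemma}

\begin{proof}
With $X'$ an independent copy of $X$,
\[
\|B_j\|^2=N\,E\bigl\{e^{(|X|^2+|X'|^2)/2}\ip X{X'}^j\bigr\}.
\]
For fixed $r$ we have $E\ip X{X'}^{2r}=O(d^{-r})$, and each fixed exponential
moment of $|X|^2$ is bounded for large $d$. The Cauchy--Schwarz inequality gives
the bound on $B_2$. Together with \eqref{eq:R} it also gives
\[
\sum_{j\ge t}\frac{9^j\|B_j\|^2}{j!}
=N\,E\bigl\{e^{(|X|^2+|X'|^2)/2}R_k(9\ip X{X'})\bigr\}\le CNd^{-t/2}\to0.
\]
Hence $\|A_t\|\le(t!)^{1/2}\sigma+o(1)$. As $t$ is even, for $j\ge t$
\begin{equation}\label{eq:high}
\|A_j\|^2=\frac1N\sum_{n,n'}a_na_{n'}\rho_{nn'}^j\le\kappa^{2(j-t)}\|A_t\|^2.
\end{equation}
This bounds the terms with $j\ge t$ in the last claim. The other terms add up to
at most $9^t\sigma^2$.
\end{proof}

Next we show that a diverging mean square cannot be due to rare targets alone.

\begin{lemma}\label{lem:large}
Under \eqref{eq:A}, if $\sigma\to\infty$ then $|F|\to\infty$ in probability.
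\end{lemma}

\begin{proof}
Let $\lambda_j:=\|T_j\|^2/(j!\sigma^2)$. These numbers add up to one, and
$\lambda_j\le C9^{-j}$ by Lemma \ref{lem:decay}. With $\xi'$ an independent copy
of $\xi$, define a stationary process on the circle by
\[
Z_d(\theta):=\sigma^{-1}F(\xi\cos\theta+\xi'\sin\theta).
\]
We have $E\{Z_d(0)Z_d(\theta)\}=\sum_j\lambda_j\cos^j\theta$. The Fourier
coefficients of $Z_d$ therefore satisfy
$E|\widehat Z_d(l)|^2\le\sum_{j\ge|l|}\lambda_j\le C9^{-|l|}$, and so
\[
E\sum_{l\in\mathbb Z}2^{|l|}|\widehat Z_d(l)|\le C.
\]
The functions for which this sum is at most a given number form a compact set in
the uniform norm, and they are real analytic. Thus every subsequence has a further
subsequence along which $Z_d$ converges in law to a stationary process $Z$ with
real analytic paths.

A path of $Z$ either vanishes identically or has finitely many zeros. By
stationarity and Fubini's theorem, $p_0:=\pr\{Z(0)=0\}$ equals $\pr(Z\equiv0)$.
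The variables $Z(0)$ and $Z(\pi/2)$ are independent, because $Z_d(0)$ and
$Z_d(\pi/2)$ are. Hence $p_0\le p_0^2$, and $p_0$ is $0$ or $1$. Finally
$\|Z_d(0)\|_{L^4}\le\sum_j3^{j/2}\lambda_j^{1/2}\le C$, so $EZ(0)^2=1$ and
$p_0=0$. Thus no limit law of $F/\sigma$ has an atom at zero, and the claim
follows.
\end{proof}

When $\sigma$ is bounded, $F$ need not be asymptotically Gaussian. The next lemma
modifies the particles slightly, so as to isolate a part of $F$ that is.

\begin{lemma}\label{lem:trim}
Assume \eqref{eq:A} and that $\sigma$ is bounded. There are vectors
$y_1,\dots,y_N$, with $|y_n|\le\kappa$, such that:
\begin{itemize}
\item[i)] $N^{-1}\sum_n|x_n-y_n|^2\to0$;
\item[ii)] for all $n,n'$, the number $\ip{y_n}{y_{n'}}$ equals either
$\ip{x_n}{y_{n'}}$ or zero;
\item[iii)] the matrices $\Gamma_r:=(\ip{y_n}{y_{n'}}^r)_{n,n'}$ satisfy
$\|\Gamma_r\|_{\rm op}\|\Gamma_{r'}\|_{\rm op}=o(N)$ for all fixed $r,r'\ge1$ with
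$r+r'\ge t$.
\end{itemize}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:decay} and $a_n\ge1$,
\begin{equation}\label{eq:rows}
\frac1N\sum_{n,n'}\rho_{nn'}^t\le\|A_t\|^2\le C,\qquad
\frac1N\sum_{n,n'}\rho_{nn'}^2\le\|A_2\|^2\le C(1+N/d).
\end{equation}

Suppose that $k=0$. The matrix $\Sigma:=\sum_nx_nx_n^{\rm T}$ has
$\operatorname{tr}\Sigma^2\le CN$. Let $y_n$ be the orthogonal projection of $x_n$
onto the sum of the eigenspaces of $\Sigma$ with eigenvalue at most $N^{1/4}$.
Then ii) holds. The sum $\sum_n|x_n-y_n|^2$ is the sum of the other eigenvalues,
which is at most $CN^{3/4}$. Also $\|\Gamma_1\|_{\rm op}\le N^{1/4}$. Schur's
inequality for entrywise products of positive semidefinite matrices gives
$\|\Gamma_r\|_{\rm op}\le\kappa^{2(r-1)}N^{1/4}$, and iii) follows.

Suppose that $k\ge1$. Then $t\ge4$, and
$\Delta:=N^{2/t}(N^{-1}+d^{-1})\to0$ by \eqref{eq:A}. Choose $\Lambda\to\infty$
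so slowly that $\Lambda\Delta^{1/t}\to0$ and $\Lambda^2N^{-1/t}\to0$. Set
$y_n:=x_n$ if
\[
\sum_{n'}\rho_{nn'}^t\le\Lambda\quad\text{and}\quad
\sum_{n'}\rho_{nn'}^2\le\Lambda(1+N/d),
\]
and $y_n:=0$ otherwise. By \eqref{eq:rows}, at most $CN/\Lambda$ indices are
discarded. This gives i), and ii) is clear.

For a retained index $n$, let $W:=N^{1/t}|\rho_{nn'}|$ with $n'$ uniform on
$\{1,\dots,N\}$. Then $EW^t\le\Lambda$ and $EW^2\le\Lambda\Delta$. Once
$\Delta\le1\le\Lambda$, H\"older's inequality gives
$EW^r\le\Lambda\Delta^{1/t}$ for $1\le r\le t-1$. The operator norm of a
symmetric matrix is at most its largest absolute row sum, so
\[
\|\Gamma_r\|_{\rm op}\le\Lambda\Delta^{1/t}N^{1-r/t}\quad(1\le r<t),\qquad
\|\Gamma_r\|_{\rm op}\le\kappa^{2(r-t)}\Lambda\quad(r\ge t).
\]
The product in iii) is thus at most $\Lambda^2\Delta^{2/t}N$ if $r,r'<t$, and at
most $C\Lambda^2N^{1-1/t}$ otherwise.
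\end{proof}

\begin{proposition}\label{prop:gauss}
Assume \eqref{eq:A} and that $\sigma$ is bounded. Every subsequence has a further
subsequence along which $F$ converges in law to $Y+Y'$, where $Y$ and $Y'$ are
independent and $Y$ is centred Gaussian with variance at least $e^sR_k(s)$.
\end{proposition}

\begin{proof}
With $y_n$ as in Lemma \ref{lem:trim}, define
\[
U_j:=N^{-1/2}\sum_na_ny_n^{\otimes j},\qquad G:=\sum_{j\ge t}\frac{I_j(U_j)}{j!}.
\]
Property ii) gives $\|U_t\|^2\le\ip{A_t}{U_t}$, so $\|U_t\|\le\|A_t\|\le C$. As in
\eqref{eq:high}, it follows that $\|U_j\|\le C\kappa^j$ for $j\ge t$.

\emph{Step 1: covariances.} By Lemma \ref{lem:decay}, property ii) and $R_k\ge0$,
\begin{align}
E(FG)&=\frac1N\sum_{n,n'}a_na_{n'}R_k(\ip{x_n}{y_{n'}})+o(1)\notag\\
&\ge\frac1N\sum_{n,n'}a_na_{n'}R_k(\ip{y_n}{y_{n'}})+o(1)=EG^2+o(1).
\label{eq:cov}
\end{align}
Keeping only the diagonal and using i), we get
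$EG^2\ge N^{-1}\sum_na_n^2R_k(2\log a_n)+o(1)$. The function
$a\mapsto a^2R_k(2\log a)$ is convex on $[1,\infty)$, since its second derivative
is $(2R_k+6R_k'+4R_k'')(2\log a)$. Because $T_0$ is bounded and $N\to\infty$, the
average of the $a_n$ tends to $\lim Ee^{|X|^2/2}=e^{s/2}$. Jensen's inequality now
yields
\begin{equation}\label{eq:var}
\liminf EG^2\ge e^sR_k(s).
\end{equation}

\emph{Step 2: contractions.} Fix $j\ge t$ and $1\le r<j$. As a
$d^r\times d^{j-r}$ matrix, $U_j$ equals
$N^{-1/2}V_r^{\rm T}\operatorname{diag}(a_n)V_{j-r}$, where $V_r$ has rows
$y_n^{\otimes r}$. Since $V_rV_r^{\rm T}=\Gamma_r$, property iii) shows that the
operator norm of this matrix tends to zero. Hence $\|S\otimes_rU_j\|\to0$ for any
bounded sequence of tensors $S$ of fixed order at least $r$. This covers every
contraction $U_l\otimes_rU_j$ that appears in \eqref{eq:product}, exchanging $l$
and $j$ if necessary. It also covers $T_l\otimes_rU_j$, except when $r=j<l$.

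In that case $\|B_l\|\to0$, so it is enough to consider
\[
A_l\otimes_jU_j=N^{-1/2}\sum_na_nc_nx_n^{\otimes(l-j)},\qquad
c_n:=\ip{U_j}{x_n^{\otimes j}}.
\]
The operator norm bound with $r=1$ gives $\max_n|c_n|\to0$. In addition,
\[
N^{-1/2}\sum_n|c_n|\le\frac CN\sum_{n,n'}\ip{x_n}{y_{n'}}^t
\le C\ip{A_t}{U_t}\le C.
\]
For any $\eta>0$ we have $|\rho|\le\eta+\eta^{1-t}\rho^t$. By \eqref{eq:rows},
with $C$ independent of $\eta$,
\[
\|A_l\otimes_jU_j\|^2\le\frac CN\sum_{n,n'}|c_n||c_{n'}||\rho_{nn'}|
\le C\eta+C\eta^{1-t}\max_nc_n^2.
\]
Letting $d\to\infty$ and then $\eta\to0$ shows that this contraction also tends
to zero.

\emph{Step 3: independence.} Let $u:=\sum_{j\ge t}\nabla I_j(U_j)/(j\cdot j!)$.
By \eqref{eq:ibp}, $E(GH)=E\ip u{\nabla H}$. Expand $\ip u{\nabla F}$ and
$\ip u{\nabla G}$ as double series over the orders. Both series converge in $L^1$
uniformly in $d$, by Lemma \ref{lem:decay}, the bound on $\|U_j\|$ and the
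identity $E|\nabla I_j(T)|^2=j\cdot j!\|T\|^2$. The variance of each term tends to
zero, by \eqref{eq:product} and Step 2. Therefore
\begin{equation}\label{eq:L1}
\ip u{\nabla F}-E(FG)\to0,\qquad \ip u{\nabla G}-EG^2\to0\qquad\text{in }L^1.
\end{equation}

Pass to a subsequence along which $EG^2\to\tau^2$ and $E(FG)\to\beta\tau^2$, and
along which $(G,F-\beta G)$ converges in law. By \eqref{eq:cov} and
\eqref{eq:var}, $\beta\ge1$ and $\tau^2\ge e^sR_k(s)$. Let
$\varphi(\alpha,\alpha')$ be the characteristic function of the limit. Take
$H=\exp\{i\alpha G+i\alpha'(F-\beta G)\}$. Then \eqref{eq:L1} gives
$E(GH)\to i\alpha\tau^2\varphi(\alpha,\alpha')$. Since $G$ is bounded in $L^2$,
also $iE(GH)\to\partial_\alpha\varphi(\alpha,\alpha')$. Hence
$\partial_\alpha\varphi=-\alpha\tau^2\varphi$, that is,
\[
\varphi(\alpha,\alpha')=e^{-\alpha^2\tau^2/2}\varphi(0,\alpha').
\]
The limits of $\beta G$ and $F-\beta G$ are the required $Y$ and $Y'$.
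\end{proof}

We turn to the codes. For $q$ a power of two, let $\psi(x):=(-1)^{{\rm Tr}(x)}$ be
the canonical additive character of the field $\FF_q$, and let
\[
\phi_\ell(x):=(x,x^3,\dots,x^{2\ell-1})\in\FF_q^\ell.
\]
We use two classical facts. The BCH bound says that the sum of $\phi_\ell$ over a
non-empty set of at most $2\ell$ non-zero elements is non-zero \citep{MS}. Weil's
bound says that $|\sum_{x\in\FF_q}\psi\{f(x)\}|\le(\deg f-1)q^{1/2}$ for every
polynomial $f$ of odd degree \citep[Theorem~5.38]{LN}.

\begin{lemma}\label{lem:code}
Fix $\eta>0$. There is $C=C(k,\eta)$ such that, for all large $M$, there are
$b=2^r\le CM^k$ and random vectors $h_1,\dots,h_M\in\FF_2^r$ with the following
property. For $S\subset\{1,\dots,M\}$, the probability
$p(S):=\pr(\sum_{l\in S}h_l=0)$ satisfies
\[
p(S)=0\quad(1\le|S|<t),\qquad p(S)\le\frac{1+\eta}b\quad(t\le|S|\le M^{1/4}).
\]
\end{lemma}

\begin{proof}
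We take $h_l=(h_l',h_l'')$ with the two families independent. Then
$p(S)=p'(S)p''(S)$, in the obvious notation. Write $j=|S|$.

Let $q$ be the power of two with $M<q\le2M$. Draw $x_1,\dots,x_M$ from
$\FF_q\setminus\{0\}$ without replacement, and set $h_l':=\phi_k(x_l)$. If $k=0$
this component is absent and $p'=1$. The BCH bound gives $p'(S)=0$ for
$1\le j\le2k$. By Fourier inversion, $p'(S)$ is the average over $u\in\FF_q^k$ of
\[
\binom{q-1}j^{-1}\times\Bigl(\text{coefficient of $z^j$ in }
\prod_{x\ne0}\bigl[1+z\psi\{u\cdot\phi_k(x)\}\bigr]\Bigr).
\]
For $u=0$ this equals one. For $u\ne0$, Weil's bound and the inequality
$|1+w|\le\exp(\operatorname{Re}w+|w|^2/2)$ show that the product has modulus at
most $e^{2k+1}$ on the circle $|z|=q^{-1/2}$. Cauchy's estimate and
$\binom{q-1}j\ge\{q/(2j)\}^j$ then give
\[
p'(S)\le q^{-k}+e^{2k+1}(2jq^{-1/2})^j.
\]
For large $M$ the last term decreases in $j$ on $[t,M^{1/4}]$. On that range,
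therefore, $p'(S)\le q^{-k}\{1+O(1/q)\}$.

The second component is the construction of \citet{Al} and \citet{AK}. Let $q_0$ be
a large power of two, not depending on $M$, and let
\[
W_\pm:=\{y\in\FF_{q_0}\setminus\{0\}:\psi(y^{4k+3})=\pm1\}.
\]
Draw $y_l^\pm$ uniformly from $W_\pm$, all independently, and set
$h_l'':=\phi_{2k+1}(y_l^+)+\phi_{2k+1}(y_l^-)$. Suppose that $j=2k+1$. After
cancelling equal pairs, $\sum_{l\in S}h_l''$ is the sum of $\phi_{2k+1}$ over at
most $4k+2$ distinct elements, an odd number of which lie in $W_+$. Hence
$p''(S)=0$ by the BCH bound.

On non-zero elements the indicator of $W_\pm$ is $\{1\pm\psi(y^{4k+3})\}/2$.
Weil's bound thus gives $|W_\pm|=q_0/2+O(q_0^{1/2})$ and
\[
|E\psi\{u\cdot\phi_{2k+1}(y_l^\pm)\}|\le cq_0^{-1/2},\qquad u\ne0,
\]
where $c$ depends only on $k$. For $j\ge t$ and $q_0\ge c^2$, Fourier inversion
yields
\[
p''(S)\le q_0^{-(2k+1)}+(c^2/q_0)^j\le q_0^{-(2k+1)}(1+c^{2t}/q_0).
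\]
Choose $q_0$ with $c^{2t}/q_0\le\eta/2$, and identify
$\FF_q^k\times\FF_{q_0}^{2k+1}$ with $\FF_2^r$, so that $b=q^kq_0^{2k+1}$.
\end{proof}

\section{Main Results. Necessary and Sufficient Sample Size}\label{sec:main}

The first theorem applies to every way of coupling the particles. The second shows
that it cannot be improved.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $N\to\infty$ with $N\ll d^{k+1}$. For any sampling schemes of size $N$ and any
$x>0$,
\[
\limsup\,\pr\bigl\{N^{1/2}|\pi^N(1)-1|\le x\bigr\}
\le2\Phi\bigl\{xR_k(s)^{-1/2}\bigr\}-1.
\]
The same holds for deterministic particles with $\max_n|v^n|=O(d^{1/2})$.
\end{theorem}

\begin{proof}
Take deterministic particles first, and a subsequence attaining the upper limit.
By \eqref{eq:F}, $N^{1/2}\{\pi^N(1)-1\}$ is $F$ times a factor that tends to
$e^{-s/2}$ in probability. We may assume that $\sigma$ either tends to infinity or
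is bounded. In the first case the probability tends to zero by Lemma
\ref{lem:large}. In the second, Proposition \ref{prop:gauss} bounds its limit by
$\pr(|Y+Y'|\le xe^{s/2})$. Among intervals of a given length, a centred Gaussian
law gives most mass to the centred one. Conditioning on $Y'$ therefore gives the
claim.

The configurations were arbitrary, so the bound holds uniformly over those with
$\max_n|v^n|\le2d^{1/2}$. A sampling scheme violates this condition with
probability at most $Ne^{-d/2}\to0$. Conditioning on the particles completes the
proof.
\end{proof}

\begin{theorem}[Optimal schemes]\label{thm:upper}
Let $N\gg d^k$. There are sampling schemes of size $N$ such that
\begin{equation}\label{eq:mse}
\limsup EF^2\le e^sR_k(s),
\end{equation}
and they can be chosen to serve finitely many values of $s$ at once. If also
$N\ll d^{k+1}$, then for these schemes $N^{1/2}\{\pi^N(1)-1\}$ converges in law to
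$\n\{0,R_k(s)\}$.
\end{theorem}

\begin{proof}
\emph{Construction.} Fix $\eta>0$ and an integer $L$. Let $\zeta$ be uniform on
$\{-1,1\}^L$ and put $J:=L^{-1/2}\sum_l\zeta_l$. With an independent uniform
variable $U$, the quantile coupling gives a standard Gaussian variable
$\Psi(\zeta,U)$ whose mean squared distance from $J$ is minimal. By the central
limit theorem and the equality of second moments, this distance tends to zero as
$L\to\infty$. Hence $\gamma_L:=[E\{J\Psi(\zeta,U)\}]^2\to1$.

Apply Lemma \ref{lem:code} with $M=Ld$, and let $\omega$ be uniform on
$\{-1,1\}^M$ and independent of the $h_l$. For each $u\in\FF_2^r$ define
\[
\zeta^u_l:=\omega_l(-1)^{u\cdot h_l},\qquad l=1,\dots,M.
\]
Split $\zeta^u$ into $d$ groups of $L$ signs. Apply $\Psi$ to each group, with a
fresh uniform variable each time, to obtain the coordinates of a particle $v^u$.
Each $\zeta^u$ is uniform, so each $v^u$ has law $\Q$. These $b$ particles form a
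block, and $b\le C(Ld)^k\ll N$. The scheme consists of $\lfloor N/b\rfloor$
independent blocks, completed by fewer than $b$ independent draws from $\Q$.

\emph{Variance of a block.} Fix $m$. Let $\bar g$ be the conditional expectation
of $g(v^u)$ given $\zeta^u$, viewed as a function on $\{-1,1\}^M$, and expand it as
$\bar g(\zeta)=\sum_S\hat g(S)\prod_{l\in S}\zeta_l$. Averaging $\bar g(\zeta^u)$
over $u$ retains exactly the terms with $\sum_{l\in S}h_l=0$. Given all the signs,
the differences $g(v^u)-\bar g(\zeta^u)$ are independent and centred. Since
$\Q(g^2)=e^{|m|^2}$, we obtain
\begin{align}
b\operatorname{Var}\Bigl\{\frac1b\sum_ug(v^u)\Bigm|m\Bigr\}
&=e^{|m|^2}-\sum_S\hat g(S)^2+b\sum_{S\ne\emptyset}p(S)\hat g(S)^2\notag\\
&\le(1+\eta)\Bigl\{e^{|m|^2}-\sum_{|S|<t}\hat g(S)^2\Bigr\}
+b\sum_{|S|>M^{1/4}}\hat g(S)^2.\label{eq:block}
\end{align}
The function $\bar g$ is a product over the $d$ groups. Its $i$th factor has mean
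one and variance at most $e^{m_i^2}-1$. By Bernoulli's inequality,
\[
\sum_S2^{|S|}\hat g(S)^2\le\prod_i\{1+2^L(e^{m_i^2}-1)\}\le\exp(2^L|m|^2).
\]
So the last term in \eqref{eq:block} is at most $b2^{-M^{1/4}}\exp(2^L|m|^2)$,
and $b2^{-M^{1/4}}\to0$.

By Bessel's inequality, the squared coefficients of degree one of the $i$th factor
add up to at least
\[
w_i:=\bigl[E\{Je^{m_i\Psi(\zeta,U)-m_i^2/2}\}\bigr]^2,
\]
and $w_i=\gamma_Lm_i^2+O(|m_i|^3)$ for $|m_i|\le1$. In probability,
$\max_i|m_i|\to0$ and $|m|^2\to s$. Hence, for fixed $j\ge1$,
\[
\sum_{|S|=j}\hat g(S)^2\ge\sum_{i_1<\dots<i_j}w_{i_1}\cdots w_{i_j}
\longrightarrow\frac{(\gamma_Ls)^j}{j!}\qquad\text{in probability.}
\]

\emph{Mean square.} Given $m$, the blocks are independent and unbiased. Thus
$N\operatorname{Var}\{\pi^N(1)\mid m\}$ is at most \eqref{eq:block} plus
$(b/N)e^{|m|^2}$. Multiply by $e^{|m|^2}$ and integrate over $m$. The exponential
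moments of $|m|^2$ provide uniform integrability, and so
\[
\limsup EF^2\le(1+\eta)e^s\Bigl\{e^s-\sum_{j<t}\frac{(\gamma_Ls)^j}{j!}\Bigr\}.
\]
The construction does not involve $s$. Letting $\eta\to0$ and $L\to\infty$
sufficiently slowly with $d$ proves \eqref{eq:mse} for any finite set of values of
$s$.

\emph{Limit law.} Suppose that $N\ll d^{k+1}$, and put $V:=e^sR_k(s)$. For
deterministic configurations satisfying \eqref{eq:A} with $\sigma$ bounded,
Proposition \ref{prop:gauss} and Fatou's lemma give
$\liminf\sigma^2\ge EY^2+EY'^2$ along the relevant subsequences, where
$EY^2\ge V$. This has two consequences. First, $\sigma^2\ge V-o(1)$ uniformly over
configurations with $\max_n|v^n|\le2d^{1/2}$. Second, for any sequence of such
configurations with $\sigma^2\to V$, the law of $F$ tends to $\n(0,V)$.

For our schemes, $\sigma^2=E(F^2\mid v^1,\dots,v^N)$ is at least $V-o(1)$ with
probability tending to one, and has mean at most $V+o(1)$. It therefore tends to
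$V$ in probability. Conditioning on the particles shows that $F$ converges in law
to $\n(0,V)$, and \eqref{eq:F} gives the result.
\end{proof}

We now express these results as sample sizes. Fix $p\in(0,1)$. Let $N_1(\epsilon)$
be the least size of a sampling scheme for which $|\pi^N(1)-1|\le\epsilon$ with
probability at least $p$. Let $N_2(\epsilon,\delta)$ be the least size of a scheme
for which both conditions in \eqref{eq:criterion} hold together with probability
at least $p$.

\begin{theorem}[Optimal sample size]\label{thm:size}
Fix $s>0$, $p\in(0,1)$ and an integer $k\ge0$, and let $d\to\infty$.
\begin{enumerate}
\item If $d^k\ll\epsilon^{-2}\ll d^{k+1}$, then
$N_1(\epsilon)\sim z_p^2R_k(s)\,\epsilon^{-2}$.
\item If $\epsilon>0$ is fixed and $d^k\ll\delta^{-2}\ll d^{k+1}$, then
$N_2(\epsilon,\delta)\sim z_p^2e^{2s}R_k(4s)\,\delta^{-2}$.
\item If $\epsilon^{-1}$ grows faster than every power of $d$, then
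$N_1(\epsilon)=o(\epsilon^{-2})$.
\end{enumerate}
The lower bound in the first item needs only $1\ll\epsilon^{-2}\ll d^{k+1}$.
\end{theorem}

\begin{proof}
Suppose that, along a subsequence, there are successful schemes of size
$N\le\theta z_p^2R_k(s)\epsilon^{-2}$, where $\theta<1$. Repeating every particle
equally often does not change $\pi^N$. If $N<1/\epsilon$, we use this to bring $N$
into $[1/\epsilon,2/\epsilon]$. We may therefore assume that $N\to\infty$, with the
same upper bound on $N$. Theorem \ref{thm:lower} bounds the limiting probability of
success by $2\Phi(\theta^{1/2}z_p)-1<p$, a contradiction. Conversely, for
$\theta>1$ and $N=\lceil\theta z_p^2R_k(s)\epsilon^{-2}\rceil$, the schemes of
Theorem \ref{thm:upper} succeed with probability tending to
$2\Phi(\theta^{1/2}z_p)-1>p$. This proves the first item.

For the second, $g_m^2=e^{|m|^2}g_{2m}$, and so
\[
\pi^N(g)-\p(g)=e^{|m|^2}\Bigl\{\frac1N\sum_ng_{2m}(v^n)-1\Bigr\}.
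\]
The factor $e^{|m|^2}$ tends to $e^s$ in probability, and the bracket is the error
already studied, with $4s$ in place of $s$. The same argument gives the stated
threshold for the second condition in \eqref{eq:criterion}. Choose the schemes to
satisfy \eqref{eq:mse} at both $s$ and $4s$. The first condition then holds with
probability tending to one.

For the third, \eqref{eq:mse} and Chebyshev's inequality give
$\limsup\epsilon^2N_1(\epsilon)\le R_k(s)/(1-p)$ for every $k$. The right-hand side
tends to zero as $k\to\infty$.
\end{proof}

\begin{remark}
With $p=1/2$, the second item is the sharp form, for this model and these ranges of
$\delta$, of the $\chi^2$ statement in \citet[Theorem~2]{SA}. The threshold there
is of order $e^s$ for every small $\delta$. It can be raised to
$\{1-o(1)\}z_{1/2}^2e^{2s}R_k(4s)\delta^{-2}$ with no assumption on the dependence
between the particles, and no further.
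\end{remark}

\begin{remark}
Theorem \ref{thm:lower} averages over $m$, and so it also bounds the worst case.
Below the threshold by a fixed factor, every scheme has success probability less
than $p$ for some deterministic shift with $|m|^2=s+o(1)$.
\end{remark}

\begin{remark}
The usual way to cancel the odd degree $2k+1$ is to pair each particle with its
negative. In Lemma \ref{lem:code} this amounts to taking $h_l''=1\in\FF_2$. That
choice removes all odd degrees but doubles the even ones, and
$2\sum_{j\ge t,\ j\text{ even}}s^j/j!=R_k(s)+R_k(-s)$ exceeds $R_k(s)$. This is why
the pseudorandom second component is used.
\end{remark}

\section{Examples}\label{sec:examples}

By the central limit theorem, independent sampling needs about
$z_p^2(e^s-1)\epsilon^{-2}$ particles. In the range
$d^k\ll\epsilon^{-2}\ll d^{k+1}$, the best scheme therefore needs a limiting
fraction
\[
\frac{R_k(s)}{e^s-1}=\pr(\Pi_s\ge2k+2\mid\Pi_s\ge1)
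\]
of that number, where $\Pi_s$ is Poisson with mean $s$. The fraction does not
depend on $p$. Table \ref{tab} evaluates it for the four shift lengths used by
\citet{SA}.

\begin{table}[ht]
\centering
\caption{\label{tab}Limiting ratio of the optimal sample size to that of
independent sampling, when $d^k\ll\epsilon^{-2}\ll d^{k+1}$.}
\medskip
\begin{tabular}{lccccc}
 & $k=0$ & $k=1$ & $k=2$ & $k=3$ & $k=4$\\
$s^{1/2}=2$   & 0.925 & 0.577 & 0.219 & 0.052 & 0.008\\
$s^{1/2}=2.5$ & 0.988 & 0.871 & 0.595 & 0.292 & 0.102\\
$s^{1/2}=3$   & 0.999 & 0.979 & 0.884 & 0.676 & 0.413\\
$s^{1/2}=3.5$ & 1.000 & 0.998 & 0.983 & 0.921 & 0.779
\end{tabular}
\end{table}

Dependence helps least when target and proposal are far apart. For a shift of
length $3.5$, no scheme saves as much as $2\%$ in the limit while
$1\ll\epsilon^{-2}\ll d^3$. In general, a Poisson variable with integer mean $t$ is
at least $t$ with probability at least $1/2$. The fraction is thus at least $1/2$
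whenever $2k+2\le s$. Taking $k+1=\lfloor s/2\rfloor$, for $s\ge2$, gives the factor
of two stated in the introduction.

\section{Conclusion}\label{sec:conclusion}

For Gaussian shifts of fixed limiting length and unknown direction, the best
barrier valid for all couplings is a tail of the series for the $\chi^2$
divergence, multiplied by $z_p^2\epsilon^{-2}$. The dimension decides where the tail
starts. All $f$-divergences between target and proposal depend on $|m|$ alone, so
no bound that sees the model only through them can reproduce this threshold.

Our results are asymptotic and keep $s$ fixed. They do not identify the constant at
the transitions, where $\epsilon^{-2}$ is of the order of an integer power of $d$.
Other open questions are to let $s$ grow with $d$, and to treat other targets and the
autonormalized estimator.

\end{document}
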